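# The Symmetry Gap Is Not Tight for Submodular Maximization at a Fixed Budget Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetry gap is the standard source of inapproximability results for submodular maximization. Recent work on partial monotonicity argues that a knapsack constraint calls for asymmetric lower bounds, and that it is strictly harder than a cardinality constraint. We prove both kinds of separation for instances whose budget is at least a fixed fraction $\beta$ of the total cost. First, for monotone objectives under a cardinality constraint with $\beta\le 1/2$, the best symmetry gap equals the optimal approximation ratio if and only if $1/\beta$ is an integer. In a bicriteria setting, symmetric instances underestimate the unavoidable loss by an unbounded factor. The proof shows that a sequence of tight symmetric instances would produce a negative birthday probability. Second, we determine the optimal ratio under a knapsack constraint for every $\beta\in(0,1)$. It equals $\min\{1-(1-\beta)^{1/\beta},\,e/(e+1)\}$, so knapsack is harder than cardinality exactly when $\beta$ exceeds a constant $\beta^*\approx0.436$. Finally, for every positive monotonicity ratio, knapsack is strictly harder once $\beta$ is close enough to 1.

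## 1 INTRODUCTION

Submodular maximization models the selection of items with diminishing returns. For a monotone objective, the best ratio achievable with polynomially many value queries is $1-1/e$, under both a cardinality constraint and a knapsack constraint (Nemhauser and Wolsey, 1978; Sviridenko, 2004).

Vondrák (2013) explained this barrier by a general principle. If an instance is invariant under a permutation group, then on suitable refinements of it no efficient algorithm can beat the best invariant fractional solution. The resulting bound is called the *symmetry gap*. It gives the optimal ratio $1/2$ for unconstrained maximization. It also underlies the successive bounds $0.478$, $8/17$ and $0.47044$ for constrained non-monotone maximization (Oveis Gharan and Vondrák, 2011; Feldman and Kuhnle, 2026; Aggarwal and Lu, 2026). Chen et al. (2027) recently characterized the optimal ratio for a matroid constraint using a more general class of hard instances. Their characterization does not say whether the additional generality is ever needed.

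Mualem and Feldman (2022) extended the symmetry gap to functions with monotonicity ratio $m$. Cheng and Tang (2026) studied such functions under a knapsack constraint. They proposed an asymmetry-aware method and stated a bound that is $(1-m)/512$ below the cardinality bound of Mualem and Feldman. However, a comparison of two upper bounds leaves two basic questions open. Can an asymmetric instance be harder than *every* symmetric one? Is a knapsack constraint *actually* harder than a cardinality constraint?

We study both questions in terms of the *budget ratio*, the budget divided by the total cost, which Cheng and Tang use to organize their experiments. Under a cardinality constraint with budget ratio $\beta$, monotone functions admit the ratio
$$\rho(\beta):=1-(1-\beta)^{1/\beta}$$
up to an arbitrarily small loss (Feldman et al., 2011; Filmus et al., 2024). Filmus et al. give a matching symmetry gap when $1/\beta$ is an integer. Feldman and Kuhnle (2025) establish tightness beyond these values in their study of bicriteria guarantees. We know of no earlier proof that symmetric instances cannot attain this ratio, and no earlier determination of the corresponding knapsack threshold.

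The first question has an unusual difficulty. We must find, in every symmetric instance, an invariant solution that is better than what any efficient algorithm can guarantee. No worst-case analysis of such an algorithm can supply this solution.

**Our contributions.** We introduce two techniques.

1. *Birthday Recursion.* We draw several optimal solutions independently and track the elements on which they collide.
2. *Keep-or-Drop.* After guessing the most valuable elements of an optimal solution, we compare keeping all of them with discarding all of them.

Let $A_{\rm card}(m,\beta)$ and $A_{\rm knap}(m,\beta)$ be the optimal approximation ratios for $m$-monotone objectives and budget ratio at least $\beta$. Let $\Gamma(m,\beta)$ be the infimum of the symmetry gaps of such instances, over all ground sets, groups and invariant costs.

**Theorem 1.1.** *For $\beta\in(0,1/2]$, the equality $A_{\rm card}(1,\beta)=\Gamma(1,\beta)$ holds if and only if $1/\beta$ is an integer. If $1/\beta$ is not an integer, there is $m_0<1$ such that*
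$$A_{\rm card}(m,\beta)<\Gamma(m,\beta)\qquad\text{for all } m\in(m_0,1].$$

The discrepancy can be arbitrarily large in relative terms. Suppose that an algorithm may select $(1-s)n$ of the $n$ elements and competes with the best set of $2n/5$ elements. It must lose a fraction $s^{2.5}$ of the value, whereas symmetric instances can only certify a loss of $O(s^{2.7})$ (Theorems 3.4 and 3.7).

**Theorem 1.2.** *For every $\beta\in(0,1)$,*
$$A_{\rm knap}(1,\beta)=\min\Big\{1-(1-\beta)^{1/\beta},\ \frac{e}{e+1}\Big\}.$$
*Hence $A_{\rm knap}(1,\beta)<A_{\rm card}(1,\beta)$ if and only if $\beta>\beta^*$, where $\beta^*\approx0.436$ solves $\rho(\beta^*)=e/(e+1)$.*

**Theorem 1.3.** *If $m\in(0,1]$ and $1-\frac{m^2}{4+(2-m)^2}<\beta<1$, then*
$$A_{\rm knap}(m,\beta)\le\frac{4}{4+(2-m)^2}<\frac{\beta}{2-m}\le A_{\rm card}(m,\beta).$$

| Budget ratio $\beta$ | Best symmetry gap | Cardinality | Knapsack |
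|---|---|---|---|
| $1/3$ | $19/27$ | $19/27$ | $19/27$ |
| $2/5$ | **strictly above $\rho(2/5)$** | $\rho(2/5)\approx0.7211$ | $\rho(2/5)$ |
| $1/2$ | $3/4$ | $3/4$ | $e/(e+1)\approx0.7311$ |
| $\to1$ | $\to1$ | $\to1$ | $e/(e+1)$ |

Table 1: Symmetry gaps and optimal approximation ratios for monotone objectives.

## 2 PRELIMINARIES

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R_{\ge0}$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is *$m$-monotone* if $f(B)\ge mf(A)$ whenever $A\subseteq B$, and *monotone* if this holds for $m=1$. Write $f(A\mid Y)=f(A\cup Y)-f(Y)$.

Given costs $c:V\to\mathbb R_{>0}$ and a budget $b$, let OPT maximize $f(S)$ subject to $c(S)\le b$. The budget ratio is $b/c(V)$. A cardinality constraint has unit costs and an integer budget. The quantities $A_{\rm card}$ and $A_{\rm knap}$ are suprema of the ratios achieved in expectation by randomized polynomial-time algorithms that use a value oracle and always return a feasible set. Arithmetic has unit cost, and our inapproximability results count only queries.

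Let $R(y)$ contain each element $i$ independently with probability $y_i$. The *multilinear extension* of $f$ is $F(y)=\mathbb E f(R(y))$. We use the following standard facts (Călinescu et al., 2011).

- Each $\partial_iF$ is non-increasing in $y$, and it is non-negative if $f$ is monotone.
- $F$ is convex along any direction that has exactly two nonzero coordinates, of opposite signs.
- $F$ is concave along non-negative directions. In particular, for $A\subseteq V$ and $p\in[0,1]$,
$$F(y\vee \mathbf 1_A)-F(y)\le\sum_{i\in A}(1-y_i)\,\partial_iF(y),\tag{1}$$
$$F(py)\ge pF(y).\tag{2}$$

A *symmetric instance* comes with a group $\mathcal G$ of permutations of $V$ that preserve $f$ and $c$. Put $P=\{y\in[0,1]^V:c\cdot y\le b\}$. The *symmetry gap* of the instance is
$$\frac{\max\{F(y):y\in P,\ y\text{ is invariant under }\mathcal G\}}{\max\{F(y):y\in P\}},$$
where the denominator is assumed positive. For a cardinality constraint this is the definition of Vondrák (2013). Allowing other invariant costs can only decrease $\Gamma$.

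Finally, let
$$T(q):=\frac{-\ln(1-q)}{q}=\int_0^1\frac{dx}{1-qx}.$$
Then $\rho(q)=1-e^{-T(q)}$. Both functions are continuous and strictly increasing on $(0,1)$, and $T(q)>1$.

## 3 THEORETICAL RESULTS

We first bound the gap of every symmetric instance. We then give the algorithms and the inapproximability results, and combine them to prove the theorems of Section 1.

### 3.1 Birthday Recursion

Fix $q\in(0,1)$. A *$q$-uniform pair* consists of a monotone submodular function $f:2^V\to[0,1]$ and a random set $O$ such that $f(O)=1$ always and $\Pr[i\in O]=q$ for every $i$.

Let $O_1,O_2,\dots$ be independent copies of $O$, and let $M_k$ be the set of elements that lie in at least two of $O_1,\dots,O_k$. For $s\in(0,1]$, let $y^k(s)$ be the vector equal to $1$ on $M_k$ and to $1-s$ elsewhere. Define
$$h_k(s):=\mathbb E\big[1-F(y^k(s))\big],\qquad \Delta_k(s):=qs\,h_k'(s)-h_k(s).$$
Each $h_k$ is a polynomial with values in $[0,1]$, and $h_1=h_0$.

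**Lemma 3.1.** *For every $q$-uniform pair, $\Delta_k\ge0$ for all $k\ge0$, and*
$$-kq\,\Delta_{k-1}\ \le\ h_{k+1}-(1-kq)\,h_k\ \le\ \Delta_k\qquad(k\ge1).\tag{3}$$

The inequality $\Delta_0\ge0$ is the usual continuous greedy inequality, and it gives $F(q\mathbf 1)\ge\rho(q)$. The recursion shows that this bound can be approached only when $1/q$ is an integer.

**Theorem 3.2.** *Suppose that $q\in(0,1)$ and $1/q$ is not an integer. There is $\delta(q)>0$ such that, for every non-negative monotone submodular $f$ and every random set $O$ with all marginals at most $q$,*
$$F(q\mathbf 1)\ge(\rho(q)+\delta(q))\,\mathbb E f(O).$$

*Proof sketch.* Along an asymptotically tight sequence, $\Delta_0$ vanishes on average, and (3) passes this property to every $\Delta_k$. Hence $h_k/h_0$ tends to $\prod_{j<k}(1-jq)$. This is the probability that $k$ birthdays are distinct in a year of $1/q$ days. If $1/q$ is not an integer, the product is negative for $k=\lceil1/q\rceil+1$, which is impossible. Appendix C.2 contains the full proof. ☐

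**Theorem 3.3.** *For $\beta\in(0,1)$, we have $\Gamma(1,\beta)\ge\rho(\beta)$, with equality if and only if $1/\beta$ is an integer. Moreover, $\Gamma(m,\beta)\ge m\,\Gamma(1,\beta)$.*

Three independent optimal solutions already give a quantitative bound.

**Theorem 3.4.** *Let $f$ be non-negative, monotone, submodular and invariant under $\mathcal G$. For every set $A$ with $|A|\le 2n/5$ and every $s\in(0,1/41]$, there is an invariant $y\in[0,1]^V$ with*
$$\sum_iy_i\le(1-s)n\qquad\text{and}\qquad F(y)\ge\big(1-12(41s)^{2.7}\big)f(A).$$

The results of this subsection are proved in Appendix C.

### 3.2 Keep-or-Drop Greedy

Partial enumeration normally keeps the guessed elements. If they are expensive, the remaining instance can have a much smaller budget ratio than the input. Algorithm 1 therefore also spends the entire budget on the other elements.

The subroutine $\mathrm{MCG}(g,L,B,t)$ runs measured continuous greedy for $g$ on the ground set $L$ for time $t$, using directions of cost at most $B$, and then rounds. It is specified in Appendix D. We assume $b<c(V)$, since otherwise $V$ is optimal.

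**Algorithm 1** Keep-or-Drop Greedy

```
k ← ⌈1/ε⌉;  C ← all feasible sets of size at most k
for every Y ⊆ V with |Y| = k and c(Y) < b do
    g ← f( · | Y);   L ← {i ∈ V \ Y : g({i}) ≤ f(Y)/k}
    W ← c(V \ Y);   q ← (b − c(Y))/W;   w ← min{1, b/W}
    S1 ← MCG(g, L, qW, min{−ln(1−q)/q, ln(1/ε)})
    S2 ← MCG(g, L, qW, min{−ln(1−w)/q, ln(1/ε)})
    add Y ∪ S1 and S2 to C
return the best set in C
```

**Theorem 3.5.** *For fixed $\varepsilon\in(0,1)$, Algorithm 1 runs in polynomial time. For a monotone objective and budget ratio at least $\beta$, it returns a feasible set of expected value at least $(\min\{\rho(\beta),e/(e+1)\}-3\varepsilon)f(\mathrm{OPT})$.*

The proof is in Appendix D.

### 3.3 Double Greedy

Under a cardinality constraint, an unconstrained solution can be thinned uniformly.

**Lemma 3.6.** *For $m\in[0,1]$ and $\beta\in(0,1)$, we have $A_{\rm card}(m,\beta)\ge\beta/(2-m)$.*

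Appendix E derives this from the weighted analysis of double greedy due to Qi (2022).

### 3.4 Inapproximability Results

**Theorem 3.7.** *The following hold in the value oracle model.*

*(a) Let $q\in(0,1/2]$ be rational, $w\in[q,1]$ and $\varepsilon>0$. For monotone objectives, no algorithm that makes polynomially many queries and selects at most $wn$ elements guarantees a fraction $1-(1-w)^{1/q}+\varepsilon$ of the best value of $qn$ elements. In particular, $A_{\rm card}(1,\beta)\le\rho(\beta)$ for $\beta\le1/2$.*

*(b) For every $\beta<1$, $A_{\rm knap}(1,\beta)\le e/(e+1)$.*

*(c) For every $\beta<1$ and $m\in[0,1]$, $A_{\rm knap}(m,\beta)\le4/(4+(2-m)^2)$.*

We claim no novelty for part (a); see Feldman and Kuhnle (2025). We include its proof because the same construction gives the other two parts.

*Proof sketch.* We hide one good set among unit-cost elements. For (b) and (c), we add one indivisible element whose cost dominates the total. Its value is chosen so that an algorithm does equally well with and without it, while the optimum collects both this element and the hidden set. Appendix F contains the full proof. ☐

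*Proof of Theorems 1.1–1.3.* The algorithm of Filmus et al. (2024) gives $A_{\rm card}(1,\beta)\ge\rho(\beta)$ for all $\beta$. By Theorem 3.7(a), equality holds for $\beta\le1/2$. Monotone functions are $m$-monotone, so in this range $A_{\rm card}(m,\beta)\le\rho(\beta)$. Theorem 3.3 now gives Theorem 1.1 with $m_0=\rho(\beta)/\Gamma(1,\beta)$.

Since $\rho(1/2)=3/4>e/(e+1)$, we have $\beta^*<1/2$. Thus Theorem 3.5 is matched by Theorem 3.7(a) for $\beta\le\beta^*$ and by Theorem 3.7(b) for $\beta>\beta^*$. This proves Theorem 1.2.

Theorem 1.3 combines Lemma 3.6 and Theorem 3.7(c). Its lower bound on $\beta$ is equivalent to the strict middle inequality. ☐

## 4 DISCUSSION

The two separations have different causes. The hard cardinality instance hides a single optimal solution. A symmetric instance must accommodate a whole orbit of optimal solutions, and their collisions force the invariant solution to be better. The hard knapsack instance exploits an indivisible element, which refinement would split. By Theorems 1.2 and 3.3, the symmetry gap equals the monotone knapsack threshold exactly when $\beta\in\{1/3,1/4,1/5,\dots\}$.

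Our results concern a prescribed budget ratio. They do not decide whether the symmetry gap is tight for non-monotone maximization with unrestricted budgets. The constant in Theorem 3.2 is not explicit, and we do not know the exact value of $\Gamma(1,2/5)$. The case $m=0$ of Theorem 1.3 also remains open.

## 5 CONCLUSIONS

Symmetric instances need not be the hardest ones, even for monotone submodular maximization with a cardinality constraint. For budget ratios up to $1/2$, they are hardest exactly when the reciprocal of the budget ratio is an integer. We also determined the monotone knapsack threshold at every budget ratio, and separated knapsack from cardinality for every positive monotonicity ratio.

# Supplementary Materials

## A Discussions on Technical Distinctions

Several ingredients are known. Lemma B.1 is the Poisson-clock inequality of Călinescu et al. (2007), and Lemma B.2 is classical. Lemma D.1 combines measured continuous greedy (Feldman et al., 2011) with pipage rounding (Ageev and Sviridenko, 2004). The enumeration follows Sviridenko (2004). Lemma F.1 uses the smoothing idea of Vondrák (2013) and the balance condition of Chen et al. (2027).

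The new ingredients are the birthday recursion and its consequences, the keep-or-drop analysis, and the matching construction with one expensive element. We do not use the inapproximability theorem of Cheng and Tang (2026).

## B Useful Lemmas

**Lemma B.1.** *Let $f$ be non-negative, monotone and submodular, and let $O$ be a random set with marginal vector $x$. For $t\ge0$, we have $F(\mathbf 1-e^{-tx})\ge(1-e^{-t})\,\mathbb Ef(O)$, where the exponential is taken coordinatewise.*

*Proof.* Put $y=\mathbf 1-e^{-tx}$. By (1) and monotonicity,
$$\frac{d}{dt}F(y)=\mathbb E\sum_{i\in O}(1-y_i)\partial_iF(y)\ge\mathbb Ef(O)-F(y).$$
Integrate and use $F(\mathbf 0)\ge0$. ☐

**Lemma B.2.** *If $f$ is $m$-monotone and submodular, then $g(S)=\min_{S'\supseteq S}f(S')$ is monotone and submodular, and $mf\le g\le f$.*

*Proof.* Only submodularity is not immediate. If $A'$ and $B'$ attain $g(A)$ and $g(B)$, then $g(A)+g(B)\ge f(A'\cup B')+f(A'\cap B')\ge g(A\cup B)+g(A\cap B)$. ☐

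**Lemma B.3.** *Let $0<q\le\beta\le\beta^*$ and $\lambda=(1-\beta)^{1/\beta}$. Then*
$$(1-\lambda)(1-q)^{1/q}+\lambda(1-\beta)^{1/q}\le\lambda.$$

*Proof.* Write $T=T(q)$. By Jensen's inequality,
$$\ln T\ge-\int_0^1\ln(1-qx)\,dx=1-(1-q)T.$$
Hence $Te^{T-1}\ge e^{qT}=1/(1-q)$. Let $D(q)=e^{-1}-e^{-T(q)}>0$. Since $qT'(q)=1/(1-q)-T$,
$$qD'(q)=e^{-T}\Big(\frac1{1-q}-T\Big)\le T\,D(q)\le T(\beta)D(q).$$
This holds throughout $(0,\beta]$. Integrating gives $D(q)\ge\xi D(\beta)$, where $\xi=(q/\beta)^{T(\beta)}\in(0,1]$. Equivalently,
$$(1-q)^{1/q}\le(1-\xi)e^{-1}+\xi\lambda.$$
Also $\beta/q-1\ge\ln(\beta/q)$, so
$$(1-\beta)^{1/q}=\lambda e^{-T(\beta)(\beta/q-1)}\le\lambda\xi.$$
The left side of the claim is therefore at most $(1-\xi)(1-\lambda)/e+\xi\lambda$. Finally, $\beta\le\beta^*$ gives $\lambda\ge1/(e+1)$, that is, $(1-\lambda)/e\le\lambda$. ☐

## C Analysis of Symmetric Instances

### C.1 Proof of Lemma 3.1

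Fix $s$ and omit it from the notation. Let $U_k$ and $Z_k$ be the sets of elements that lie in exactly one and in none of $O_1,\dots,O_k$, respectively. Define the random weights
$$\mu_k(i)=(1-y_i^k)\,\partial_iF(y^k),\qquad\mu_k(A)=\sum_{i\in A}\mu_k(i).$$
They are non-negative and vanish on $M_k$. Since $y^{k+1}\ge y^k$, we have $\mu_{k+1}\le\mu_k$ pointwise. Differentiating the definition of $h_k$ gives
$$sh_k'=\mathbb E\mu_k(V).\tag{4}$$
For every $j$ we have $F(y^k\vee\mathbf 1_{O_j})=1$, so (1) gives
$$\mathbb E\mu_k(O_j)\ge h_k.\tag{5}$$
The set $O_{k+1}$ is independent of $(\mu_k,U_k,Z_k)$ and has all marginals equal to $q$. Thus $\mathbb E\mu_k(O_{k+1})=qsh_k'$, and (5) proves $\Delta_k\ge0$.

Put $u_0=0$ and $u_k=\mathbb E\mu_k(O_k)$ for $k\ge1$. Since $\mu_k$ vanishes on $M_k$, we have $\mu_k(U_k)=\sum_{j\le k}\mu_k(O_j)$. The sets $O_1,\dots,O_k$ are exchangeable, and $\mu_k$ is symmetric in them. Together with (5), this gives
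$$\mathbb E\mu_k(U_k)=ku_k\quad(k\ge0),\qquad u_k\ge h_k\quad(k\ge1).\tag{6}$$

Now add $O_{k+1}$. We have $M_{k+1}=M_k\cup(O_{k+1}\cap U_k)$, so (1) implies
$$h_k-h_{k+1}\le\mathbb E\mu_k(O_{k+1}\cap U_k)=kq\,u_k.\tag{7}$$
We also have $O_{k+1}\setminus M_{k+1}=O_{k+1}\cap Z_k$. Using $\mu_{k+1}\le\mu_k$, (4) and (6),
$$u_{k+1}\le\mathbb E\mu_k(O_{k+1}\cap Z_k)=q(sh_k'-ku_k)=h_k+\Delta_k-kq\,u_k.\tag{8}$$

The upper bound in (3) follows from (8), because $h_{k+1}\le u_{k+1}$ and $u_k\ge h_k$. For the lower bound, (7) and (8) give $u_{k+1}\le h_{k+1}+\Delta_k$ for all $k\ge0$. Substituting $u_k\le h_k+\Delta_{k-1}$ into (7) completes the proof. ☐

### C.2 Proof of Theorem 3.2

**Uniform pairs.** For a $q$-uniform pair, put $r_k(s)=s^{-1/q}h_k(s)$. Then $qsr_k'=s^{-1/q}\Delta_k$, so every $r_k$ is non-negative and non-decreasing. Inequality (3) becomes
$$-kq^2s\,r_{k-1}'\le r_{k+1}-(1-kq)r_k\le qs\,r_k'.\tag{9}$$
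Moreover, $r_0(1)\le1$ and
$$F(q\mathbf 1)=1-(1-q)^{1/q}\,r_0(1-q).$$
It suffices to bound $r_0(1-q)$ away from $1$, uniformly over all $q$-uniform pairs.

Suppose instead that $r_0(1-q)\to1$ along a sequence of pairs. Let $I=(1-q,1)$ and $\pi_k=\prod_{j=0}^{k-1}(1-jq)$. We claim that $r_k\to\pi_k$ pointwise on $I$ for every $k$.

For $k=0,1$ this follows from $r_0(1-q)\le r_0(s)=r_1(s)\le1$. Assume the claim for $k-1$ and $k$, and let $[a,a']\subset I$ with $a<a'$. By (9),
$$\Big|\int_a^{a'}\big(r_{k+1}-(1-kq)r_k\big)\,ds\Big|\le k\big(r_{k-1}(a')-r_{k-1}(a)\big)+r_k(a')-r_k(a)\longrightarrow0.$$
Since $r_k$ is monotone, it converges to $\pi_k$ uniformly on $[a,a']$. Hence the average of $r_{k+1}$ over every such interval tends to $\pi_{k+1}$. For $a<s<a'$, the value $r_{k+1}(s)$ lies between the averages of $r_{k+1}$ over $[a,s]$ and over $[s,a']$. This proves the claim.

Let $K=\lceil1/q\rceil$. As $1/q$ is not an integer, $1-jq>0$ for $j<K$ and $1-Kq<0$. Thus $\pi_{K+1}<0$, contradicting $r_{K+1}\ge0$. Consequently there is $\delta>0$ such that $F(q\mathbf 1)\ge\rho(q)+\delta$ for all $q$-uniform pairs.

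**General distributions.** Round the probability of every nonempty set down to a multiple of $1/\ell$, and give the remaining mass to $\emptyset$. The marginals do not increase, and the expectation of $f$ converges to $\mathbb Ef(O)$ as $\ell\to\infty$. We may therefore assume that $O$ is uniform on a list $(A_j)_{j\in\mathbb Z_\ell}$, and that $v=\mathbb Ef(O)>0$.

For $S\subseteq V\times\mathbb Z_\ell$, let $S_j=\{i:(i,j)\in S\}$ and define
$$\hat f(S)=\min\Big\{1,\ \frac1{\ell v}\sum_jf(S_j)\Big\}.$$
This function is monotone and submodular. Choose $\xi\in\mathbb Z_\ell$ uniformly and let $\hat O_j=A_{j+\xi}$. Then $\hat f(\hat O)=1$ always, and all marginals of $\hat O$ are at most $q$. Adding elements independently to raise every marginal to $q$ gives a $q$-uniform pair. Hence $F(q\mathbf 1)/v\ge\hat F(q\mathbf 1)\ge\rho(q)+\delta$. ☐

### C.3 Proof of Theorem 3.3

Consider a monotone symmetric instance, scaled so that $c(V)=1$ and $b\ge\beta$. Let $x^*$ maximize $F$ over $P$, and let $O$ be the image of $R(x^*)$ under a uniformly random element of $\mathcal G$. Then $\mathbb Ef(O)=F(x^*)$. The marginal vector $x$ of $O$ is invariant and satisfies $c\cdot x\le b$.

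Put $T=T(\beta)$ and $\varphi(z)=1-e^{-Tz}$. This function is strictly concave and fixes $0$ and $\beta$, so $0<\varphi'(\beta)<1$. Its tangent at $\beta$ gives
$$\sum_ic(i)\varphi(x_i)\le\beta+\varphi'(\beta)(b-\beta)\le b.\tag{10}$$
Thus $\mathbf 1-e^{-Tx}$ is invariant and feasible. By Lemma B.1, the gap is at least $\rho(\beta)$. If $N=1/\beta$ is an integer, equality is attained by $f(S)=\min\{|S|,1\}$ on $N$ unit-cost elements, with budget $1$ and the full permutation group.

Now suppose that $1/\beta$ is not an integer. Fix $\eta\in(0,\beta)$ so small that
$$\gamma_1:=\frac{\beta-\eta}{\beta+\eta}\,\big(\rho(\beta)+\delta(\beta)\big)>\rho(\beta).$$
The set $Z=\{i:x_i>\beta+\eta\}$ is invariant.

*Case 1: $c(Z)\le\eta$.* Let $y$ equal $1$ on $Z$ and $\beta-\eta$ elsewhere. It is invariant and feasible. Let $f_Z(S)=f(S\cup Z)$ on $V\setminus Z$, with multilinear extension $F_Z$. Obtain $O'$ by keeping each element of $O\setminus Z$ independently with probability $\beta/(\beta+\eta)$. The marginals of $O'$ are at most $\beta$. By (2) and monotonicity, $\mathbb Ef_Z(O')\ge\frac{\beta}{\beta+\eta}\mathbb Ef(O)$. By (2) and Theorem 3.2,
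$$F(y)\ge\frac{\beta-\eta}{\beta}\,F_Z(\beta\mathbf 1)\ge\gamma_1F(x^*).$$

*Case 2: $c(Z)>\eta$.* Let $\kappa=\beta+\varphi'(\beta)\eta-\varphi(\beta+\eta)>0$. For $z\ge\beta+\eta$, the tangent exceeds $\varphi(z)$ by at least $\kappa$. So (10) improves to $\sum_ic(i)\varphi(x_i)\le b-\kappa\eta$. Increasing $T$ by $\kappa\eta$ raises each coordinate of $\mathbf 1-e^{-Tx}$ by at most $\kappa\eta$. Hence $\mathbf 1-e^{-(T+\kappa\eta)x}$ is invariant and feasible. By Lemma B.1, the gap is at least $\gamma_2:=1-e^{-T-\kappa\eta}>\rho(\beta)$.

Both constants depend only on $\beta$. Therefore $\Gamma(1,\beta)\ge\min\{\gamma_1,\gamma_2\}>\rho(\beta)$.

Finally, let $f$ be $m$-monotone. The function $g$ of Lemma B.2 is invariant, and its multilinear extension lies between $mF$ and $F$. The gap of $f$ is thus at least $m$ times the gap of $g$ whenever $m>0$. The case $m=0$ is trivial. ☐

### C.4 Proof of Theorem 3.4

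First consider a $q$-uniform pair with $q=0.41$. Each element belongs to $M_3$ with probability $p=3q^2-2q^3=0.366458$. By (1) and (4),
$$h_0-h_3\le\mathbb E\mu_0(M_3)=ps\,h_0'.$$
By (4) and (6), $sh_3'\ge3h_3$, so $h_3(s)\le s^3$. Together these give $(s^{-1/p}h_0)'\ge-s^{2-1/p}/p$. Integrating from $s$ to $1$ yields
$$h_0(s)\le\Big(1+\frac1{3p-1}\Big)s^{1/p}\le12\,s^{2.7}.\tag{11}$$

Now assume $f(A)>0$, and let $O$ be the image of $A$ under a uniformly random element of $\mathcal G$. Let $L$ be the invariant set of elements whose marginal is at most $0.41$. The average marginal is at most $0.4$, so $|L|\ge n/41$ by Markov's inequality.

On $L$, take the function $S\mapsto\min\{1,f(S\cup(V\setminus L))/f(A)\}$ and the random set $O\cap L$, with all marginals raised to $0.41$. This is a $0.41$-uniform pair. Let $y$ equal $1-41s$ on $L$ and $1$ elsewhere. Then $\sum_iy_i\le(1-s)n$, and (11) applied at $41s$ gives the claimed value. ☐

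## D Analysis of Keep-or-Drop Greedy

**Lemma D.1.** *Let $g$ be monotone and submodular on $L$, with $g(\emptyset)=0$ and all singleton values at most $\nu$. Let $W\ge c(L)$, $q\in(0,1)$ and $t\ge0$. In time polynomial in $n$ and $t$, the procedure $\mathrm{MCG}(g,L,qW,t)$ returns a set $S$ with $c(S)\le(1-e^{-tq})W$ such that*
$$\mathbb Eg(S)\ge(1-e^{-t})g(A)-2\nu\qquad\text{for all }A\subseteq L\text{ with }c(A)\le qW.$$

*Proof.* Let $F_g$ be the multilinear extension of $g$. Put $\ell=\lceil(tn+1)^2\rceil$ and $\tau=1-e^{-t/\ell}\le t/\ell$. Starting from $y=\mathbf 0$, repeat the following $\ell$ times.

1. Estimate each $\omega_i=(1-y_i)\partial_iF_g(y)=\mathbb E\,g(\{i\}\mid R(y))$ from $\ell^2$ samples.
2. Choose $x\in[0,1]^L$ with $c\cdot x\le qW$ that maximizes the estimate of $\omega\cdot x$.
3. Replace each $y_i$ by $y_i+\tau x_i(1-y_i)$.

*Value.* Each estimate has expected absolute error at most $\nu/\ell$. By (1), conditionally on $y$,
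$$\mathbb E[\omega\cdot x]\ge g(A)-F_g(y)-2n\nu/\ell.$$
The second partial derivatives of $F_g$ are at least $-\nu$, so a step increases $F_g$ by at least $\tau\,\omega\cdot x-\tau^2n^2\nu$. After all steps,
$$\mathbb E[g(A)-F_g(y)]\le(1-\tau)^\ell g(A)+\frac{(2tn+t^2n^2)\nu}{\ell}\le e^{-t}g(A)+\nu.$$

*Cost.* For $z\in[0,1]$, we have $1-\tau z\ge e^{-tz/\ell}$. Thus $y_i\le1-e^{-t\bar x_i}$, where $\bar x$ is the average of the chosen directions. Apply Jensen's inequality with weights $c(i)/W$, placing any remaining weight at $0$. This gives $c\cdot y\le(1-e^{-tq})W$.

*Rounding.* While two coordinates are fractional, consider the maximal segment in the cube through $y$ that changes only these coordinates and preserves $c\cdot y$. Move to a random endpoint whose mean is $y$. By convexity, $\mathbb EF_g$ does not decrease. At the end at most one coordinate is fractional, and setting it to zero loses at most $\nu$. ☐

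*Proof of Theorem 3.5.* Lemma D.1 gives the running time. It also gives $c(S_1)\le qW=b-c(Y)$ and $c(S_2)\le wW\le b$, so all candidates are feasible. If $|\mathrm{OPT}|\le k$, then OPT is itself a candidate.

Otherwise, order OPT by repeatedly choosing its element of largest marginal gain. Let $Y$ consist of the first $k$ elements and put $A=\mathrm{OPT}\setminus Y$. Then $c(Y)<b$ and $c(A)\le qW$. By submodularity, $A\subseteq L$. Moreover, $f(\mathrm{OPT})=f(Y)+g(A)$.

Apply Lemma D.1 with $\nu=f(Y)/k\le\varepsilon f(\mathrm{OPT})$. Capping $t$ at $\ln(1/\varepsilon)$ loses at most another $\varepsilon f(\mathrm{OPT})$. Since $f(S_2)\ge g(S_2)$,
$$\mathbb Ef(Y\cup S_1)\ge(1-3\varepsilon)f(\mathrm{OPT})-(1-q)^{1/q}g(A),\tag{12}$$
$$\mathbb Ef(S_2)\ge(1-3\varepsilon)f(\mathrm{OPT})-f(Y)-(1-w)^{1/q}g(A).\tag{13}$$

Replace $\beta$ by $\min\{\beta,\beta^*\}$ and put $\lambda=1-\rho(\beta)$. We must prove the ratio $1-\lambda-3\varepsilon$. If $q\ge\beta$, this follows from (12).

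If $q<\beta$, note that $w\ge b/c(V)\ge\beta$. Average (12) and (13) with weights $1-\lambda$ and $\lambda$. By Lemma B.3, the better candidate has expected value at least
$$(1-3\varepsilon)f(\mathrm{OPT})-\lambda f(Y)-\lambda g(A)=(1-\lambda-3\varepsilon)f(\mathrm{OPT}).\qquad\square$$

## E Analysis of Double Greedy

*Proof of Lemma 3.6.* Randomized double greedy (Buchbinder et al., 2015) starts with $X=\emptyset$ and $Y=V$. For each element $i$ in turn, it sets
$$a=\max\{0,f(X\cup\{i\})-f(X)\},\qquad a'=\max\{0,f(Y\setminus\{i\})-f(Y)\}.$$
It adds $i$ to $X$ with probability $a/(a+a')$ and otherwise removes $i$ from $Y$. If $a=a'=0$, both underlying differences vanish by submodularity. In that case it adds $i$, and the fractions below are read as zero.

The expected increases of $f(X)$ and $f(Y)$ are $a^2/(a+a')$ and $a'^2/(a+a')$. Consider $f((\mathrm{OPT}\cup X)\cap Y)$. By submodularity, it drops by at most $a$ when an element of OPT is removed, and by at most $a'$ when another element is added. Its expected drop is therefore at most $aa'/(a+a')$.

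For $r>0$, use $2aa'\le ra^2+a'^2/r$ and sum over all steps. The expected value $v$ of the output $S$ satisfies
$$f(\mathrm{OPT})-v\le\frac r2\big(v-f(\emptyset)\big)+\frac1{2r}\big(v-f(V)\big).$$
Since $f(V)\ge mf(\mathrm{OPT})$, we get $v\ge\frac{2r+m}{(1+r)^2}f(\mathrm{OPT})$. Letting $r$ tend to $1-m$ gives $v\ge f(\mathrm{OPT})/(2-m)$.

Return $S\cap K$, where $K$ is a uniformly random set of $b$ elements. Order $S$, and let $S_{<i}$ be the set of predecessors of $i$. By submodularity,
$$f(S\cap K)\ge f(\emptyset)+\sum_{i\in S\cap K}f(\{i\}\mid S_{<i}).$$
The expectation over $K$ is at least $(b/n)f(S)\ge\beta f(S)$. ☐

## F Proof of Theorem 3.7

Fix a rational $q\in(0,1)$. Call a non-negative $C^2$ function $J(u,v)$ on $[0,1]^2$ an *$(m,q)$-profile* if it has the following properties.

- All its second partial derivatives are non-positive.
- $J(z')\ge mJ(z)$ whenever $z'\ge z$.
- $(1-q)J_u(w,w)=qJ_v(w,w)$ for all $w$.

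Write $G(w)=J(w,w)$.

**Lemma F.1.** *Fix an $(m,q)$-profile $J$ and $\varepsilon>0$. For every $n$ with $qn$ integral and every $O\subseteq V$ of size $qn$, there is a non-negative $m$-monotone submodular function $f_O\le\max J+\varepsilon$ with $f_O(O)\ge J(1,0)$, such that the following holds. If $O$ is uniformly random, the output $S$ of any algorithm making polynomially many queries to $f_O$ satisfies $f_O(S)\le G(|S|/n)+\varepsilon$ with probability $1-o(1)$.*

*Proof.* Put $w=qu+(1-q)v$, $d=u-v$ and $\bar J(u,v)=G(w)$. The function $\bar J$ has non-positive second partial derivatives, and it is monotone if $J$ is. By the third property, $E=J-\bar J$ and its gradient vanish on the diagonal. Taylor's theorem gives $E=O(d^2)$ and $\nabla E=O(|d|)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For small $\tau>0$, set $\zeta(0)=0$ and $\zeta(d)=\psi(\tau\ln(|d|/\tau))$ otherwise. Then $\zeta=0$ for $|d|\le\eta:=\tau e^{-1/\tau}$, and $\zeta=1$ for $|d|\ge\tau$. Also $\zeta'=O(\tau/|d|)$ and $\zeta''=O(\tau/d^2)$.

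Let $J_\tau=\bar J+\zeta(d)E$. Then $J_\tau-J=O(\tau^2)$. By the product rule, every first or second partial derivative $\partial$ satisfies
$$\partial J_\tau=(1-\zeta)\,\partial\bar J+\zeta\,\partial J+O(\tau)$$
uniformly on the square. Define
$$\tilde J=J_\tau+\frac\varepsilon4(1+3w-w^2).$$
The added term lies in $[\varepsilon/4,3\varepsilon/4]$. Its first partial derivatives are positive and its second partial derivatives are negative, all bounded away from zero.

For sufficiently small $\tau$, it follows that $J\le\tilde J\le J+\varepsilon$ and that all second partial derivatives of $\tilde J$ are non-positive. If $m=1$, its first partial derivatives are non-negative. If $m<1$, then for $z'\ge z$,
$$\tilde J(z')-m\tilde J(z)\ge(1-m)\varepsilon/4-O(\tau^2)\ge0.$$
Hence
$$f_O(S)=\tilde J\Big(\frac{|S\cap O|}{qn},\ \frac{|S\setminus O|}{(1-q)n}\Big)$$
is $m$-monotone and submodular and satisfies the stated bounds.

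For a fixed set $S$, we have $w=|S|/n$ and $d=(|S\cap O|-q|S|)/(q(1-q)n)$. By Hoeffding's inequality for sampling without replacement, $|d|\le\eta$ except with probability $e^{-\Omega(n)}$. In that event
$$f_O(S)=G(w)+\frac\varepsilon4(1+3w-w^2),$$
which does not depend on $O$.

Fix the algorithm's random bits and answer its queries by this last formula, stopping at its query bound. This determines polynomially many sets, including the output, independently of $O$. By a union bound, the formula equals $f_O$ on all of them with probability $1-o(1)$. The real run then coincides with the simulated one. ☐

**Part (a).** For $q\le1/2$ and $\theta\in(0,1)$, take
$$J(u,v)=1-(1-\theta u)(1-\theta v)^{1/q-1}.\tag{14}$$
This function is non-negative and monotone. Its second partial derivatives are non-positive because $1/q-1\ge1$. On the diagonal, $J_v=(1/q-1)J_u$. So $J$ is a $(1,q)$-profile, with $J(1,0)=\theta$ and $G(w)\le1-(1-w)^{1/q}$.

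Apply Lemma F.1 with $\theta$ close to $1$ and a sufficiently small error. For the bound on $A_{\rm card}(1,\beta)$, set $w=q$ and let a rational $q\in[\beta,1/2]$ tend to $\beta$.

**Adding an expensive element.** Let $J$ be an $(m,q)$-profile, and let $G_0\le G_1$ be upper bounds for $G$ on $[0,q]$ and on $[0,1]$, respectively. Take $n$ unit-cost elements and one element $z$ of cost $Hn$. Set the budget to $(H+q)n$, where the constant $H$ is so large that $(H+q)/(H+1)\ge\beta$. The objective
$$f(S)=f_O(S\setminus\{z\})+(G_1-G_0)\,\mathbf 1[z\in S]$$
is non-negative, $m$-monotone and submodular. The set $O\cup\{z\}$ is feasible.

A feasible output that contains $z$ has at most $qn$ other elements. By Lemma F.1, the output therefore has value at most $G_1+\varepsilon$ with probability $1-o(1)$, whether or not it contains $z$. The objective is bounded independently of $n$, and $\varepsilon$ is arbitrary. Hence
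$$A_{\rm knap}(m,\beta)\le\frac{G_1}{J(1,0)+G_1-G_0}.\tag{15}$$

**Part (b).** Use (14) with $G_0=\rho(q)$ and $G_1=1$. As $\theta\to1$ and $q\to0$, the right side of (15) tends to $e/(e+1)$.

**Part (c).** Take $q=1/2$ and $J(u,v)=u+v-(2-m)uv$, the two-element example of Mualem and Feldman (2022). It is symmetric in $u$ and $v$, and its second partial derivatives are non-positive. It lies between $m(u+v-uv)$ and $u+v-uv$, so it is an $(m,1/2)$-profile. We have $J(1,0)=1$, and we may take $G_0=1-(2-m)/4$ and $G_1=1/(2-m)$. Then (15) gives $4/(4+(2-m)^2)$. ☐
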